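# Exact Deviation Bounds for the Hilbert-Schmidt Independence Criterion of Many Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the deviation bound of Gretton, Bousquet, Smola and Schölkopf for the Hilbert-Schmidt Independence Criterion (HSIC) from two variables to any number $d$, and determine what the additional variables cost. First, with $m$ observations and confidence $1-\delta$, the error of the usual empirical estimate is at most $\Omega(d\log(4/\delta)/m)$ plus a remainder, for an explicit function $\Omega(r)\sim0.659\ldots\sqrt r$. Here $d$ may be replaced by the number of groups into which the variables must be split so that each group is jointly independent. Second, the order $\sqrt{d\log(4/\delta)/m}$ is minimax optimal for every $d$. As $d\to\infty$ and $\delta\to0$, the function $\Omega$ gives the exact worst-case error of the empirical estimate, and we also find the exact minimax error. Finally, detecting dependence is easier than measuring it: the smallest detectable value of $\sqrt{\mathrm{HSIC}}$ has order $m^{-1/2}+d/m$, and the standard permutation test attains it.

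## 1 Introduction

Kernel measures of dependence are often applied to more than two random variables at once. Independent component analysis seeks sources that are jointly independent [1], and causal models are checked by testing the joint independence of their residuals [15]. In such problems the number of variables need not be small compared with the sample size. We would therefore like guarantees that say how many variables a given sample can support.

Gretton *et al.* [6] defined HSIC for two variables as the squared Hilbert-Schmidt norm of a cross-covariance operator. Their main result [6, Theorem 3] concerns kernels with values in $[0,1]$: with probability at least $1-\delta$, the empirical and population criteria differ by at most $\sqrt{\log(6/\delta)/(0.24\,m)}+C/m$. Later work on two variables includes Bernstein-type bounds [20, Appendix B], bounds that are uniform over transformations of the data [14], and optimal separation rates for tests [12]. The criterion was extended to joint independence in [17, 15], with a precursor in [1]. For a fixed number $d$ of variables, Kalinke and Szabó [9, Lemma 4.4] proved that the empirical estimate converges at rate $m^{-1/2}$. They showed that this rate is optimal for translation invariant kernels [10], and Cribeiro-Ramallo *et al.* [3] extended the lower bound to general spaces.

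These results do not determine the role of $d$. Adding up the errors of the $d$ marginal embeddings gives $d/\sqrt m$. The argument of [6] gives $\sqrt{d/m}$ for a U-statistic of order $2d$, but only $\sqrt{d/m}+d^2/m$ for the estimate used in practice (see Appendix B). Both bounds on that estimate are vacuous once $d$ reaches $\sqrt m$, and we know of no earlier lower bound that grows with $d$.

Our starting point is that the errors of the marginal embeddings accumulate in just one direction. Up to a small remainder, the empirical product embedding is a scalar multiple of the true one, and the logarithm of the scalar is a sample mean with Poisson-type tails. Under the kernel assumptions of [6], this has the following consequences.

- The empirical HSIC converges at rate $\sqrt{d/m}$, and no estimator does better. Uniformly consistent estimation is thus possible exactly when $d/m\to0$.
- For many variables and high confidence, our bound is asymptotically exact at every size of deviation. For small deviations its leading constant is optimal among all estimators. For larger ones, an explicit correction of the estimate attains the exact minimax error.
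- The bound adapts to the dependence structure. It does not involve $d$ at all for independent or finitely dependent variables.
- The optimal separation rate for testing is $m^{-1/2}+d/m$. Up to $\sqrt m$ variables can therefore be tested at the same rate as two.

For $d=2$ we recover the bound of [6]. We do not determine the best constant for a fixed small $d$, and the constant in our remainder is not optimised.

Section 2 defines the population criterion, and Section 3 gives its estimate and the reduction to a scalar. Section 4 contains the main theorem and its converse, and Section 5 treats tests. Proofs are collected in Appendix A.

## 2 Cross-Covariance of Several Variables

This section fixes the setting. Throughout, $c,C,C_1,\dots$ are positive absolute constants, and $c$ and $C$ may change from line to line.

### 2.1 RKHS Theory

Let $x=(x^1,\dots,x^d)$, $d\ge2$, have distribution $p$ on $\mathcal X_1\times\dots\times\mathcal X_d$. Each $\mathcal X_i$ carries a measurable positive definite kernel $k_i$, with separable reproducing kernel Hilbert space (RKHS) $\mathcal F_i$ and feature map $\phi_i$. As in [6, Theorem 3], we assume
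$$0\le k_i\le1 .$$

**Mean Elements.** The marginal, joint and product embeddings are
$$\mu_i:=\mathbf E\,\phi_i(x^i),\qquad \mu:=\mathbf E\bigotimes_i\phi_i(x^i),\qquad \nu:=\bigotimes_i\mu_i .$$
They have norm at most one, and $\langle\mu,\nu\rangle\ge0$.

### 2.2 Hilbert-Schmidt Independence Criterion

**Definition 1 (HSIC [6, 15]).** *Put $\Delta:=\mu-\nu$ and $\mathrm{HSIC}(p):=\|\Delta\|^2$.*

Note that $\|\Delta\|\le\sqrt2$. For $d=2$, the tensor $\Delta$ is the cross-covariance operator. For universal kernels, it vanishes exactly when the variables are jointly independent [18]. Our bounds depend on $p$ through the following quantity, which is in the spirit of Janson [8].

**Definition 2 (Dependence number).** *Let $\chi=\chi(p)$ be the least number of classes in a partition of $x^1,\dots,x^d$ such that the variables within each class are jointly independent.*

Taking singletons shows that $\chi\le d$ for every $p$. Joint independence means $\chi=1$, and a $q$-dependent sequence of any length has $\chi\le q+1$.

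## 3 Empirical Criterion

We now recall the estimator, and then isolate the part of its error that can grow with $d$.

### 3.1 Estimator of HSIC

**Definition 3 (Empirical HSIC [15]).** *Let $Z=(z_1,\dots,z_m)$ be independent draws from $p$, and let $\hat\mu_i,\hat\mu,\hat\nu,\hat\Delta$ be the quantities above for the empirical distribution. With $K^i_{tt'}:=k_i(z^i_t,z^i_{t'})$, set*
$$\mathrm{HSIC}(Z):=\|\hat\Delta\|^2=\frac1{m^2}\sum_{t,t'}\prod_iK^i_{tt'}-\frac2m\sum_t\prod_i\Big(\frac1m\sum_{t'}K^i_{tt'}\Big)+\prod_i\Big(\frac1{m^2}\sum_{t,t'}K^i_{tt'}\Big).$$

This takes $O(dm^2)$ time. For $d=2$ it is $(1-1/m)^2$ times the estimator of [6], so the two differ by $O(1/m)$.

### 3.2 Reduction to a Scalar

If some $\mu_i=0$, then $k_i=0$ almost everywhere. In that case $\mathbf E[\phi_i\otimes\phi_i]=0$, so $\phi_i(x^i)=0$ and $\Delta=\hat\Delta=0$ almost surely. We exclude this trivial case and define
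$$v_i:=\frac{\mu_i}{\|\mu_i\|},\qquad \xi_i(x):=1-\langle\phi_i(x^i),v_i\rangle,\qquad S(x):=\sum_i\xi_i(x).$$
Since the kernels take values in $[0,1]$, so do the $\xi_i$. Moreover $\mathbf E\xi_i=1-\|\mu_i\|$. Write
$$s:=\mathbf ES,\qquad \hat s:=\frac1m\sum_tS(z_t),\qquad W^2:=\sum_i\|\hat\mu_i-\mu_i\|^2 .$$

**Lemma 1 (The product embedding moves along a line).** *For every sample with $W^2\le(1+\hat s)/2$,*
$$\|\hat\nu-e^{s-\hat s}\nu\|\le6\,W e^{-\hat s/4}.$$

The lemma is deterministic, and $d$ does not appear in it. To see why it is useful, note that
$$\mathbf E\|\phi_i(x^i)-\mu_i\|^2\le1-\|\mu_i\|^2\le2\,\mathbf E\xi_i, \tag{1}$$
so $\mathbf EW^2\le2s/m$. When $s$ is large and $\hat s$ is comparable to it, the exponential factor absorbs the growth of $W$.

## 4 Large Deviation Bounds

To control $W$ we use the following consequence of [16, Theorem 3.4].

**Theorem 1 (Bernstein's inequality in Hilbert space).** *Let $V$ be a sum of independent centred random vectors in a separable Hilbert space. Suppose each summand has norm at most $b$, and their expected squared norms sum to at most $\sigma^2$. Then for $t>0$,*
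$$\mathbf P\{\|V\|\ge t\}\le2\exp\Big(-\frac{t^2}{2\sigma^2+2bt/3}\Big).$$
*By integration, $(\mathbf E\|V\|^q)^{1/q}\le C(\sigma\sqrt q+bq)$ for $q\ge2$.*

### 4.1 Upper Bound

For $a,b\ge0$, let $D(a\|b):=a\log(a/b)-a+b$ be the Kullback-Leibler divergence between Poisson laws with means $a$ and $b$. Let $f(\lambda):=(1-e^{-\lambda})^2$, and define
$$\Omega(r):=\sup\{|f(a)-f(b)|:\ D(a\|b)\le r\},$$
$$\Omega_*(r):=\tfrac12\sup\{|f(b)-f(b')|:\ D(a\|b)\le r\text{ and }D(a\|b')\le r\text{ for some }a\},$$
$$\kappa:=\max_{\lambda>0}\sqrt{2\lambda}\,f'(\lambda)=0.659\ldots$$

**Lemma 2 (Properties of the moduli).** *The functions $\Omega$ and $\Omega_*$ are continuous, and*
$$\Omega_*(r)\le\Omega(r)\le\min\{\kappa\sqrt{2r},\ \kappa\sqrt r+r\}.$$
*Both are asymptotic to $\kappa\sqrt r$ as $r\to0$.*

Our main result is as follows.

**Theorem 2 (Bound on Empirical HSIC of $d$ variables).** *Let $d\ge2$, $m\ge2$, $\delta\in(0,1)$, and let $p$ be any distribution. Put*
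$$L:=\log(4/\delta),\qquad r:=\frac{\chi L}{m}\le\frac{dL}m,\qquad \eta:=\sqrt{\frac{(1+r)L}{m}} .$$
*With probability at least $1-\delta$,*
$$|\mathrm{HSIC}(Z)-\mathrm{HSIC}(p)|\le\Omega(r)+C\eta \tag{2}$$
*and*
$$\|\hat\Delta-\Delta\|\le(\sqrt\chi+C)\sqrt{L/m}. \tag{3}$$
*For $d=2$, the statement also holds with both right-hand sides replaced by $\sqrt{\log(6/\delta)/(0.242\,m)}$.*

The last sentence is a routine bounded differences estimate. We include it so that the theorem contains [6, Theorem 3] with its constant.

The left side of (2) never exceeds 2, so the next bound is trivial for $r\ge2$. For $r<2$ it follows from (2) and Lemma 2:
$$|\mathrm{HSIC}(Z)-\mathrm{HSIC}(p)|\le(\kappa\sqrt d+C)\sqrt{\frac{\log(4/\delta)}m}+\frac{d\log(4/\delta)}m .$$

Near independence, (3) gives more. If $\varepsilon$ denotes its right side, the error is at most $2\varepsilon\sqrt{\mathrm{HSIC}(p)}+\varepsilon^2$. In particular, jointly independent variables satisfy $\mathrm{HSIC}(Z)\le CL/m$ with probability at least $1-\delta$, however many of them there are.

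### 4.2 Optimality

Call a kernel *separating* if for each $\epsilon>0$ there are points $y,y'$ with $k(y,y)=k(y',y')=1$ and $k(y,y')\le\epsilon$. Gaussian, Laplace and Matérn kernels on Euclidean spaces are separating, whatever their bandwidth. For an estimator $T$, let
$$R(T):=\inf\big\{t:\ \mathbf P\{|T(Z)-\mathrm{HSIC}(p)|>t\}\le\delta\text{ for all }p\big\}.$$
Write $R_{\rm emp}$ for the value of $R$ at the empirical HSIC, and $R_*:=\inf_TR(T)$.

**Theorem 3 (Exact worst-case error).** *Let the kernels be separating, let $\delta<1/16$, and put $r:=d\log(4/\delta)/m$.*

*(a) For all $d,m\ge2$, we have $c\min\{1,\sqrt r\}\le R_*\le R_{\rm emp}\le C\min\{1,\sqrt r\}$.*

*(b) If $d\to\infty$, $\delta\to0$ and $r\to0$, then $R_*\sim R_{\rm emp}\sim\kappa\sqrt r$.*

*(c) If $d\to\infty$, $\delta\to0$ and $r\to r_0\in(0,\infty)$, then $R_{\rm emp}\to\Omega(r_0)$ and $R_*\to\Omega_*(r_0)$.*

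The empirical HSIC is thus asymptotically minimax for small deviations. It is not so for large $r_0$, because $\Omega_*\le1/2$ whereas $\Omega(r_0)\ge f(r_0)$. The corrected estimator is given in Appendix A.4 and uses only the three terms in Definition 3.

### 4.3 Regular Marginals

The hardest distributions are those in which all the variables change together on an event of probability about $1/d$. A condition on the marginals alone rules this out.

**Lemma 3 (A bound free of $d$ under arbitrary dependence).** *Suppose $\mathbf E\xi_i^2\le B(\mathbf E\xi_i)^2$ for all $i$, where $B\ge1$. Then $\|\hat\Delta-\Delta\|\le C\sqrt{B/(\delta m)}$ with probability at least $1-\delta$. For real Gaussian marginals and Gaussian kernels of any bandwidths, $B$ may be taken to be an absolute constant.*

## 5 Independence Tests Using HSIC

In [6], a test is obtained directly from the deviation bound. Doing the same with (3) would require $\sqrt{\mathrm{HSIC}(p)}$ to exceed a multiple of $\sqrt{d/m}$. Much weaker dependence can in fact be detected. If the scalar $\hat s$ fluctuates little, the estimate is accurate. If it fluctuates a lot, it is unlikely to fall in the short interval where it would cancel the dependence.

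The *permutation test* [15] compares $\mathrm{HSIC}(Z)$ with its distribution when the observations of each variable are permuted uniformly and independently.

**Theorem 4 (Optimal separation).** *Let $d,m\ge2$.*

*(a) Let $\alpha,\beta\in(0,1)$. The test that rejects when $\mathrm{HSIC}(Z)>1/(\alpha m)$ has level $\alpha$. There is a constant $A$, depending only on $\alpha$ and $\beta$, such that this test and the level $\alpha$ permutation test have Type II error at most $\beta$ whenever*
$$\sqrt{\mathrm{HSIC}(p)}\ge A\Big(\frac1{\sqrt m}+\frac dm\Big).$$

*(b) Let $\delta<1/16$, $L=\log(4/\delta)$ and $\tau:=\sqrt{L/m}+dL/m$. A majority vote of such tests has both errors at most $\delta$ against all $p$ with $\sqrt{\mathrm{HSIC}(p)}\ge C\tau$. For separating kernels, no test achieves this against all $p$ with $\sqrt{\mathrm{HSIC}(p)}\ge c\min\{1,\tau\}$.*

For $d=2$ this agrees with the rate of Kim and Schrab [12]. For $d=\sqrt m$, dependence is still detected at $\|\Delta\|$ of order $m^{-1/2}$, although the worst-case estimation error has order $m^{-1/4}$.

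## A Proofs

Throughout this appendix,
$$v:=\bigotimes_iv_i,\qquad u:=\|\nu\|,\qquad u':=e^{s-\hat s}u,\qquad g:=\langle\mu,v\rangle .$$
Thus $\|v\|=1$, $\nu=uv$ and $g\in[0,1]$. Since $u=\prod_i(1-\mathbf E\xi_i)\le e^{-s}$, there is a $\gamma\ge0$ with
$$u=e^{-(s+\gamma)},\qquad u'=e^{-(\hat s+\gamma)}. \tag{4}$$

### A.1 Proof of Lemma 1

Let $\bar\xi_i$ and $\hat\xi_i$ be the population and sample means of $\xi_i$. Then $\mu_i=(1-\bar\xi_i)v_i$ and $\hat\mu_i=(1-\hat\xi_i)v_i+w_i$ with $w_i\perp v_i$. Hence
$$W^2=\sum_i(\hat\xi_i-\bar\xi_i)^2+\sum_i\|w_i\|^2 .$$
We treat separately the components of $\hat\nu-u'v$ orthogonal and parallel to $v$.

**(a)** By telescoping, the squared norm of the orthogonal component is
$$\prod_i\|\hat\mu_i\|^2-\prod_i(1-\hat\xi_i)^2\le\sum_i\|w_i\|^2\prod_{j\ne i}\|\hat\mu_j\|^2 .$$
Now $\|\hat\mu_j\|^2\le1-\hat\xi_j+\|w_j\|^2\le\exp(-\hat\xi_j+\|w_j\|^2)$. The right side is therefore at most $W^2e^{1-\hat s+W^2}\le W^2e^{3/2-\hat s/2}$.

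**(b)** Put $h(y):=(1-y)e^y\in[0,1]$ for $y\in[0,1]$, and $G(y_1,\dots,y_d):=\prod_ih(y_i)$. The parallel component is
$$\prod_i(1-\hat\xi_i)-u'=e^{-\hat s}\big(G(\hat\xi)-G(\bar\xi)\big).$$
Since $h'(y)=-ye^y$, we have $1-h^2\ge1-h\ge y^2/2$, and so $h'^2\le2e^2(1-h^2)$. On $[0,1]^d$ this gives
$$\|\nabla G\|^2\le2e^2\sum_i\big(1-h(y_i)^2\big)\prod_{j\ne i}h(y_j)^2\le2e^2,$$
because the sum is the probability that exactly one of $d$ independent events occurs. The parallel component thus has absolute value at most $\sqrt2\,e\,We^{-\hat s}$.

The lemma follows from $e^{3/4}+\sqrt2\,e<6$. ∎

### A.2 Proof of Lemma 2

The divergence $D(a\|b)$ is the integral of $|a-y|/y$ over the interval between $a$ and $b$. This gives the first two inequalities below, and $\log y\le y-1$ at $y=\sqrt{b/a}$ gives the third:
$$D(a+\gamma\|b+\gamma)\le D(a\|b),\qquad (a-b)^2\le2\max(a,b)\,D(a\|b),\qquad(\sqrt a-\sqrt b)^2\le D(a\|b). \tag{5}$$
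In particular, $D(a\|b)\le r$ implies $\max(a,b)\le2\min(a,b)+2r$.

The triangle inequality gives $\Omega_*\le\Omega$. The map $y\mapsto f(y^2)$ is $\sqrt2\kappa$-Lipschitz, so $\Omega(r)\le\kappa\sqrt{2r}$.

Suppose $D(a\|b)\le r$ and $y$ lies between $a$ and $b$. By (5) and $0\le f'\le1/2$,
$$f'(y)|a-b|\le f'(y)\sqrt{2r}\,(\sqrt y+\sqrt r)\le\kappa\sqrt r+r. \tag{6}$$
The mean value theorem now gives $\Omega(r)\le\kappa\sqrt r+r$.

For $\theta\in(0,1)$, replace $b$ by $a+\theta(b-a)$. By convexity the divergence becomes at most $\theta r$, and by (6) the value $f(b)$ changes by at most $(1-\theta)(\kappa\sqrt r+r)$. This quantity therefore bounds both $\Omega(r)-\Omega(\theta r)$ and $\Omega_*(r)-\Omega_*(\theta r)$, which proves continuity.

Finally, let $a$ attain the maximum defining $\kappa$, and put $b_\pm:=a\pm\sqrt{2\theta ar}$. As $r\to0$,
$$D(a\|b_\pm)\sim\theta r,\qquad \tfrac12\big(f(b_+)-f(b_-)\big)\sim\kappa\sqrt{\theta r}. \tag{7}$$
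Letting $\theta\to1$ gives $\liminf_{r\to0}\Omega_*(r)/\sqrt r\ge\kappa$. ∎

### A.3 Proof of Theorem 2

We first show that, with probability at least $1-\delta$,
$$D(\hat s\|s)\le r,\qquad\|\hat\mu-\mu\|\le2\eta,\qquad\|\hat\nu-u'v\|\le C\eta. \tag{8}$$
Let $I_1,\dots,I_\chi$ be the classes of Definition 2, and $s_j:=\sum_{i\in I_j}\mathbf E\xi_i$. Minimality of the partition is not used, so the argument also holds with $d$ in place of $\chi$.

**(a) The scalar.** The variable $T_j:=\sum_t\sum_{i\in I_j}\xi_i(z_t)$ is a sum of independent $[0,1]$-valued variables. Hence $\mathbf Ee^{\theta T_j}\le\exp(ms_j(e^\theta-1))$ for all real $\theta$. We combine the classes by Hölder's inequality, following the idea of [7, 8]:
$$\mathbf Ee^{\theta m\hat s/\chi}\le\prod_j(\mathbf Ee^{\theta T_j})^{1/\chi}\le\exp\Big(\frac{ms}\chi(e^\theta-1)\Big).$$
Chernoff's bound on each tail gives $\mathbf P\{D(\hat s\|s)>r\}\le2e^{-mr/\chi}=2e^{-L}$.

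**(b) The joint embedding.** We have $\mathbf E\|\hat\mu-\mu\|^2\le1/m$, and changing one observation moves $\hat\mu$ by at most $\sqrt2/m$. By McDiarmid's inequality [13], $\|\hat\mu-\mu\|\le(1+\sqrt L)/\sqrt m\le2\eta$ except with probability $e^{-L}$.

**(c) The product embedding.** Put $W_j^2:=\sum_{i\in I_j}\|\hat\mu_i-\mu_i\|^2$. Then $W_j$ is the norm in $\bigoplus_i\mathcal F_i$ of the sum of the independent vectors $m^{-1}(\phi_i(z_t^i)-\mu_i)$, for $t\le m$ and $i\in I_j$. These have norm at most $\sqrt2/m$, and by (1) their total variance is at most $2s_j/m$. Minkowski's inequality and Theorem 1 with $q=2L>2$ give
$$(\mathbf EW^{2L})^{1/L}\le\sum_j(\mathbf EW_j^{2L})^{1/L}\le C\Big(\frac{sL}m+\frac{\chi L^2}{m^2}\Big)=C(s+r)\frac Lm .$$
By Markov's inequality, $W^2$ is at most $e$ times this bound except with probability $e^{-L}$.

The exceptional probabilities in (a)–(c) sum to $4e^{-L}=\delta$. Outside these events, $s\le2\hat s+2r$ by (5), and so
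$$W^2\le C_1(1+\hat s)\eta^2 .$$
If $C_1\eta^2\le1/2$, Lemma 1 applies and yields
$$\|\hat\nu-u'v\|\le6\eta\sqrt{C_1(1+\hat s)}\,e^{-\hat s/4}\le C\eta .$$
Otherwise the same conclusion follows from $\|\hat\nu-u'v\|\le2$. This proves (8).

**(d) Proof of (3).** On the event (8),
$$\|\hat\Delta-(\mu-u'v)\|\le C\eta,\qquad\text{while}\quad\Delta=\mu-uv. \tag{9}$$
The map $y\mapsto e^{-y^2}$ is 1-Lipschitz, so (4) and (5) give $|u-u'|\le|\sqrt s-\sqrt{\hat s}|\le\sqrt r$. If $r\le8$, then $\eta\le3\sqrt{L/m}$ and (3) follows. If $r>8$, then (3) holds because $\|\hat\Delta-\Delta\|\le2\sqrt2$.

**(e) Proof of (2).** By (9), $\mathrm{HSIC}(Z)-\mathrm{HSIC}(p)$ is within $C\eta$ of
$$\|\mu-u'v\|^2-\|\mu-uv\|^2=(u-u')(2g-u-u'). \tag{10}$$
For $y\ge0$ we have $\max(0,1-y)\ge2e^{-y}-1$. This is clear for $y\ge\log2$, and follows from convexity of $e^{-y}$ on $[0,\log2]$. Therefore
$$g=\mathbf E\prod_i(1-\xi_i)\ge\max(0,1-s)\ge2e^{-s}-1\ge2u-1. \tag{11}$$
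In the same way, $\langle\hat\mu,v\rangle\ge2e^{-\hat s}-1\ge2u'-1$, so $g\ge2u'-1-2\eta$. Adding the two lower bounds on $g$, and using $g\le1$ in the other direction, we obtain
$$|2g-u-u'|\le2-u-u'+2\eta .$$
The absolute value of (10) is thus at most
$$|(1-u)^2-(1-u')^2|+2\eta=|f(s+\gamma)-f(\hat s+\gamma)|+2\eta\le\Omega(r)+2\eta,$$
where the last step uses the first inequality of (5).

**(f) Two variables.** For $d=2$, HSIC is the inner product in $L^2(p\otimes p)$ of the two doubly centred kernels. Double centring is an orthogonal projection that annihilates constants, so each centred kernel has norm at most $\|k_i-1/2\|_\infty\le1/2$. Hence $\|\Delta\|,\|\hat\Delta\|\le1/2$, and the error in HSIC is at most $\|\hat\Delta-\Delta\|$.

Write $\phi_t,\psi_t$ for the two features of $z_t$. Then
$$\hat\Delta=m^{-2}\sum_{t<t'}(\phi_t-\phi_{t'})\otimes(\psi_t-\psi_{t'}).$$
This is $1-1/m$ times an unbiased U-statistic of order two whose kernel has norm at most one. That statistic has variance at most $2/m$, so
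$$\mathbf E\|\hat\Delta-\Delta\|^2\le(1-1/m)^2\frac2m+\frac1{4m^2}\le\frac2m .$$

Replacing one observation alters $m-1$ summands. The squared norm of each alteration has the form
$$y_1y_1'+y_2y_2'-\tfrac12(y_1+y_2-y_3)(y_1'+y_2'-y_3'),$$
where $y_j,y_j'\in[0,2]$ are the squared sides of two triangles of features. This expression is affine in each variable, and its largest value at a vertex of $[0,2]^6$ is 6. So $\hat\Delta$ moves by at most $\sqrt6/m$. By the inequalities of McDiarmid and Cauchy-Schwarz, with probability at least $1-\delta$,
$$m\|\hat\Delta-\Delta\|^2\le\big(\sqrt2+\sqrt{3\log(1/\delta)}\big)^2\le\Big(\frac2{\log6}+3\Big)\log\frac6\delta\le\frac{\log(6/\delta)}{0.242}.\qquad∎$$

### A.4 Proof of Theorem 3

The upper bounds on $R_{\rm emp}$ follow from Theorem 2, Lemma 2 and $R_{\rm emp}\le2$, since $\eta^2\le(1+r)r/d$. We prove the lower bounds next, and finish with the upper bound on $R_*$ in (c).

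**The hard distributions.** Choose two points in each $\mathcal X_i$ as in the definition of a separating kernel, and label them $0$ and $1$. For fixed $d$, as $\epsilon\to0$, the HSIC of a distribution on $\{0,1\}^d$ converges uniformly to its value for the kernels $k_i(y,y')=\mathbf 1\{y=y'\}$. This includes empirical distributions. The law of the labels does not depend on $\epsilon$, so it suffices to prove lower bounds for these limiting kernels.

Let $p_\lambda$ put mass $q=\lambda/d$ on $(1,\dots,1)$ and the remaining mass on $(0,\dots,0)$. Then
$$f_d(\lambda):=\mathrm{HSIC}(p_\lambda)=q^2+(1-q)^2-2q^{d+1}-2(1-q)^{d+1}+\big(q^2+(1-q)^2\big)^d .$$
These polynomials converge to $f$ locally uniformly on $\mathbb C$, so $f_d'\to f'$ locally uniformly too.

**Part (a).** Any test between two distributions has an error probability of at least $\frac14e^{-m\mathrm{KL}}$ [19, Theorem 2.2]. Since $\delta=4e^{-L}<1/16$,
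$$m\,\mathrm{KL}\le L/3\quad\Longrightarrow\quad\text{every test has an error probability above }\delta. \tag{12}$$
On $[1/4,1/2]$ we have $f_d'\ge c$ for all $d\ge d_0$, where $d_0$ is an absolute constant. The same holds for $f_2=4q^2(1-q)^2$. Put $d'=d$ if $d\ge d_0$, and $d'=2$ otherwise. We use the construction on $d'$ variables and hold the others at $0$, which leaves HSIC unchanged.

Let $t=\frac15\min\{1,\sqrt{d'L/m}\}$. Bounding KL by the chi-squared divergence gives
$$m\,\mathrm{KL}(p_{1/4+t}\|p_{1/4})\le8mt^2/d'\le L/3 .$$
The two values of HSIC differ by at least $ct$. So (12) gives $R_*\ge ct/2$, as required.

**Change of measure.** For (b) and (c) we use a classical argument [2]. Fix $\theta\in(0,1)$. In case (b), take $a$ and $b=b_\pm$ as in (7). In case (c), take any fixed $a\ge0$ and $b>0$ with $D(a\|b)\le\theta r_0$.

Let $\Lambda$ be the log-likelihood ratio of $p_a^m$ to $p_b^m$. The divergence between Bernoulli laws with means $q,q'$ is the integral of $|q-y|/(y(1-y))$ between $q$ and $q'$. Hence, under $p_a^m$,
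$$\mathbf E\Lambda=(1+O(1/d))\frac mdD(a\|b)\le(\theta+o(1))L,\qquad\operatorname{Var}\Lambda\le\frac{ma}d\log^2\frac{a(d-b)}{b(d-a)}=O(L),$$
the variance being zero if $a=0$. Put $y=(1+\theta)L/2$. Chebyshev's inequality gives $p_a^m\{\Lambda>y\}\to0$. Eventually, then, every event $E$ satisfies
$$p_a^m(E)\ge\tfrac12\quad\Longrightarrow\quad p_b^m(E)\ge e^{-y}p_a^m(E\cap\{\Lambda\le y\})\ge\tfrac14e^{-y}>\delta. \tag{13}$$

**Lower bounds on $R_*$.** Take two such values $b,b'$ with the same $a$, and let $M$ be the midpoint of $f_d(b)$ and $f_d(b')$. For any estimator $T$, one of the events $\{T\ge M\}$ and $\{T\le M\}$ has $p_a^m$-probability at least $1/2$. By (13), it has probability above $\delta$ under both $p_b^m$ and $p_{b'}^m$. Hence
$$R_*\ge\tfrac12|f_d(b)-f_d(b')| .$$
In case (b) the right side is asymptotic to $\kappa\sqrt{\theta r}$, because $f_d'\to f'$. In case (c) we obtain $\liminf R_*\ge\Omega_*(\theta r_0)$. The restriction to positive $b,b'$ loses nothing, since $b=0$ forces $a=0$ and $D(0\|b)=b$. Now let $\theta\to1$.

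**Lower bound on $R_{\rm emp}$ in (c).** Let $\hat q$ be the observed frequency of $(1,\dots,1)$, so that $\mathrm{HSIC}(Z)=f_d(d\hat q)$. Under $p_a^m$, the variable $d\hat q$ has mean $a$ and variance at most $ad/m=ar/L\to0$. Hence $\mathrm{HSIC}(Z)\to f(a)$ in probability.

Applying (13) to the events $\{|\mathrm{HSIC}(Z)-f(a)|\le t\}$, for arbitrarily small $t>0$, gives $\liminf R_{\rm emp}\ge|f(a)-f(b)|$. Taking the supremum over $a,b$ and letting $\theta\to1$ yields $\Omega(r_0)$.

**The corrected estimator.** We take the midpoint of a confidence interval; the link between moduli and minimax error goes back to [4]. Fix $r_1>r_0$. Put $\tilde u:=\|\hat\nu\|$ and $\tilde g:=\langle\hat\mu,\hat\nu\rangle/\tilde u$, and define
$$I:=\{e^{-b}:D(-\log\tilde u\|b)\le r_1\},\qquad J:=I\cap[0,(1+\tilde g)/2],\qquad Q(y):=\|\hat\mu\|^2-2\tilde gy+y^2 .$$
If $\tilde u=0$, take $\tilde g=0$ and $I=\{0\}$. By (11) applied to the empirical distribution, $J$ is an interval containing $\tilde u$. Let $T$ be the midpoint of $Q(J)$.

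For $y,y'\in J$ we have $|2\tilde g-y-y'|\le2-y-y'$. Hence
$$|Q(y)-Q(y')|\le|(1-y)^2-(1-y')^2|\le2\Omega_*(r_1),$$
and $T$ is within $\Omega_*(r_1)$ of every point of $Q(J)$. The function $Q$ is 2-Lipschitz on $[0,1]$. It therefore suffices to show that
$$Q(u)-\mathrm{HSIC}(p)\to0\quad\text{and}\quad\operatorname{dist}(u,J)\to0, \tag{14}$$
uniformly over distributions and over samples satisfying (8) with $d$ in place of $\chi$. Note that $\eta\to0$.

By (8), $\tilde u=u'+O(\eta)$ and $\tilde u\tilde g=u'g+O(\eta)$. Hence $u'|g-\tilde g|=O(\eta)$. Put $a=-\log u'$ and $b=-\log u$. By (4) and (5) we have $D(a\|b)\le r$, so $u\le e^r\sqrt{u'}$. It follows that
$$u|g-\tilde g|\le e^r\sqrt{u'|g-\tilde g|}\to0 .$$
Since $\mathrm{HSIC}(p)=\|\mu\|^2-2gu+u^2$, this proves the first part of (14). It also gives $u\le(1+\tilde g)/2+o(1)$: this is trivial for $u\le1/2$, and follows from (11) otherwise.

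As $J$ is the nonempty intersection of two intervals, it remains to show that $\operatorname{dist}(u,I)\to0$. Along any sequence of distributions and samples, pass to a subsequence on which $u$ and $u'$ converge.

- If $u'\to0$, then both $u$ and $\tilde u\in I$ tend to zero.
- Otherwise $a$ and $b$ have finite limits $a_0$ and $b_0$, and $-\log\tilde u\to a_0$. If $b_0>0$, continuity of $D$ and $r_1>r_0$ give $u\in I$ eventually. If $b_0=0$, then $D(a\|b)\le r$ forces $a_0=0$, so $u-\tilde u\to0$.

This proves (14), so $\limsup R_*\le\Omega_*(r_1)$. Letting $r_1\downarrow r_0$ completes the proof. ∎

### A.5 Proof of Lemma 3

Minkowski's inequality gives $\mathbf ES^2\le Bs^2$. Put $y:=\sqrt{3B/(\delta m)}$. We may assume $y\le1/3$, as the claim is otherwise trivial. By (1) and three applications of Markov's inequality, with probability at least $1-\delta$,
$$|\hat s-s|\le sy,\qquad W^2\le2sy^2,\qquad\|\hat\mu-\mu\|\le y .$$
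Then $\hat s\ge2s/3$ and $W^2\le\hat s/2$. Lemma 1 gives
$$\|\hat\Delta-\Delta\|\le\|\hat\mu-\mu\|+\|\hat\nu-u'v\|+|u-u'|\le y\big(1+6\sqrt{2s}\,e^{-s/6}+se^{-2s/3}\big)\le Cy .$$

In the Gaussian case, rescale so that $k_i(y,y')=e^{-(y-y')^2/2}$, and let $\sigma^2$ be the variance of $x^i$. Then $\|\mu_i\|=(1+2\sigma^2)^{-1/4}$. If $\sigma\ge1$, we have $\mathbf E\xi_i\ge c$ and $\mathbf E\xi_i^2\le1$. If $\sigma<1$, we have $\mathbf E\xi_i\ge c\sigma^2$. In that case, with $y'$ an independent copy of $x^i$,
$$\|\mu_i\|\,\xi_i(x)\le1-\mathbf E_{y'}k_i(x^i,y')\le\tfrac12\mathbf E_{y'}(x^i-y')^2,$$
so $\mathbf E\xi_i^2\le C\sigma^4$. ∎

### A.6 Proof of Theorem 4

**Level.** We bound the permutation quantile through a moment, as in [11]. Let $Z^\pi$ be the permuted sample and $\hat\mu^\pi$ its joint embedding. Permuting leaves $\hat\nu$ unchanged, and $\mathbf E_\pi\hat\mu^\pi=\hat\nu$.

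Let $o_i\ge0$ be the mean off-diagonal entry of $K^i$. By positive definiteness it is at most the mean diagonal entry, so $o_i\le\|\hat\mu_i\|^2$. Hence
$$\mathbf E_\pi\mathrm{HSIC}(Z^\pi)=\mathbf E_\pi\|\hat\mu^\pi\|^2-\|\hat\nu\|^2\le\frac1m+\prod_io_i-\prod_i\|\hat\mu_i\|^2\le\frac1m .$$
Under joint independence $Z^\pi$ has the law of $Z$, so Markov's inequality gives the level. It also shows that the permutation $p$-value is below $\alpha$ whenever $\mathrm{HSIC}(Z)>1/(\alpha m)$. We therefore need only bound the power of the threshold test.

**Power.** Suppose $\rho:=\|\Delta\|\ge A(m^{-1/2}+d/m)$. Then $d/m\le\sqrt2/A$. Use (8) with $\delta=\beta/2$ and with $d$ in place of $\chi$, and take $A$ large enough that $r\le1$. Let $E$ be the event that (8) holds and the test accepts. We show that $\mathbf P(E)\le\beta/2$.

On $E$, (9) gives $\|\mu-u'v\|\le\zeta:=A'/\sqrt m$, where $A'$ depends only on $\alpha$ and $\beta$. For large $A$ it follows that
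$$|g-u'|\le\zeta,\qquad|u-u'|\ge\rho-\zeta\ge\rho/2\ge d/m. \tag{15}$$
By (4), the second relation implies $\min(s,\hat s)\le\log(m/d)$. Put $Y:=\hat s-s$. By (5),
$$Y^2\le4r\big(\log(m/d)+r\big).$$
Since $r=Ld/m$, this is at most 1 when $A$ is large.

Now $u'=ue^{-Y}$, and on $[-1,1]$ the slope of $y\mapsto ue^{-y}$ has absolute value between $u/e$ and $eu$. So (15) has two consequences on $E$. First, $|Y|\ge\rho/(2eu)$. Second, $Y$ lies in a deterministic interval of length at most $2e\zeta/u$.

Let $\sigma^2:=\operatorname{Var}Y$. The first consequence and Chebyshev's inequality give
$$\mathbf P(E)\le(2eu\sigma/\rho)^2. \tag{16}$$
This settles the case $\sigma=0$. If $\sigma>0$, the Berry-Esseen theorem [5, Section XVI.5] bounds the distance between the distribution function of $Y/\sigma$ and the standard normal one by
$$\frac{3\,\mathbf E|S-s|^3}{\sqrt m\,(\operatorname{Var}S)^{3/2}}\le\frac{3d}{m\sigma}.$$
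Here we used $|S-s|\le d$ and $\operatorname{Var}S=m\sigma^2$. The second consequence and $u\le1$ now give
$$\mathbf P(E)\le\frac{2e\zeta+6d/m}{u\sigma}. \tag{17}$$
The geometric mean of (16) and (17), with weights $1/3$ and $2/3$, eliminates $u\sigma$:
$$\mathbf P(E)\le\Big(\frac{2e(2e\zeta+6d/m)}\rho\Big)^{2/3}.$$
This is at most $\beta/2$ for large $A$, which proves (a).

**Majority vote.** Put $N:=\lceil4L\rceil$. If $m<2N$ and $C$ is large, no distribution has $\|\Delta\|\ge C\tau$, and the test may always accept. Otherwise split the sample into $N$ blocks of size $\lfloor m/N\rfloor$. Run the threshold test with $\alpha=\beta=1/8$ on each block, and reject if most blocks reject.

Under the null, or when $\|\Delta\|\ge C\tau$, each block errs with probability at most $1/8$. By Hoeffding's inequality [7], the vote errs with probability at most $e^{-9N/32}\le\delta$.

**Lower bound.** As in Appendix A.4, it suffices to consider indicator kernels on $\{0,1\}^d$. We apply (12) twice.

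First let $q=\min\{1/d,L/(6m)\}$. The point mass $p_0$ is jointly independent, and $m\,\mathrm{KL}(p_0\|p_{dq})\le2mq\le L/3$. Under $p_{dq}$, the coordinate of $\Delta$ at $(0,\dots,0)$ shows that
$$\|\Delta\|\ge(1-q)\big(1-(1-q)^{d-1}\big)\ge dq/8\ge c\min\{1,dL/m\}.$$

Next let $x^1,x^2$ be fair bits with correlation $\varrho=\min\{1,\sqrt{L/(3m)}\}$, and hold the other variables at $0$. The divergence from the product of the marginals is at most $\varrho^2$, and $\|\Delta\|=\varrho/2$.

The larger of the two separations is at least $c\min\{1,\tau\}$. ∎

## B The U-Statistic Derivation of Gretton *et al.*

For comparison, we record what the proof of [6, Theorem 3] yields for $d$ variables. The three terms of HSIC have unbiased U-statistics of orders $2$, $d+1$ and $2d$, with kernels in $[0,1]$ and coefficients $1,-2,1$. By [7], such a statistic of order $n\le m$ deviates by at most $\sqrt{\log(6/\delta)/(2\lfloor m/n\rfloor)}$ with probability at least $1-\delta/3$. As $d\to\infty$ and $d/m\to0$, the three contributions sum to
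$$(1+\sqrt2+o(1))\sqrt{d\log(6/\delta)/m}.$$
Theorem 3 shows that this has the right order, while the optimal constant is $\kappa=0.659\ldots$ in place of $2.414\ldots$

To pass to the empirical HSIC, that proof discards the index tuples containing a repetition. Among tuples of length $2d$, their proportion has order $\min\{1,d^2/m\}$. The term $C/m$ of [6] thus becomes $Cd^2/m$, which dominates once $d$ exceeds $m^{1/3}$ and makes the bound vacuous at $d=\sqrt m$. Lemma 1 avoids this comparison, which is why Theorem 2 remains informative throughout the range $d=o(m)$.
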